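# Partitioning a graph of bounded treewidth into low-diameter clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-club is a vertex set that induces a subgraph of diameter at most $s$. This paper considers the problems of partitioning a graph into, and covering it with, as few $s$-clubs as possible, when the graph has treewidth at most a fixed number $w$ and $s$ is part of the input. A classical greedy argument gives a $(w+1)$-approximation for both problems, and the MIP-based heuristics of Zhang et al. (2024) inherit this guarantee. We prove that the factor $w+1$ is exactly optimal unless P = NP, for partitioning whenever $w\ge 6$ and for covering whenever $w\ge 42$. In these ranges it is NP-hard to tell whether two clusters suffice or $2(w+1)$ are needed, for even and odd $s$ alike. To our knowledge, neither problem was known to be NP-hard at any fixed treewidth. The constructions also show that, for $w\ge 6$, the largest ratio between the partition number and the cover number is exactly $w+1$.

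**Key words:** approximation hardness, treewidth, low-diameter clusters, $s$-club, partitioning, covering

## 1. Introduction

A basic task in network analysis is to split a graph into a few groups whose members are close to one another. A standard model for such a group is the $s$-club (Mokken 1979), a vertex set $S$ for which the induced subgraph $G[S]$ has diameter at most $s$. Given $G$ and $s$, we write $\mathrm{cl}_s(G)$ for the fewest $s$-clubs that partition the vertices, and $\overline{\mathrm{cl}}_s(G)$ for the fewest that cover them.

Zhang et al. (2024) show that both numbers are very hard to approximate in general graphs. Their experiments are far more encouraging. They bound the optimum from below by the independence number of the power graph $G^s$. They bound it from above by the value $\mathrm{ub}_s(G)$ of a heuristic, based on mixed-integer programming (MIP), that grows clusters around optimally chosen centers. Thus

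$$\alpha(G^s)\ \le\ \overline{\mathrm{cl}}_s(G)\ \le\ \mathrm{cl}_s(G)\ \le\ \mathrm{ub}_s(G). \tag{1}$$

The two ends of (1) agree on 26 of their 47 nontrivial instances. This suggests asking what the heuristic guarantees on structured graphs, and how much better one could do with clusters of arbitrary shape.

We study these questions for graphs of treewidth at most $w$. On such graphs the two ends of (1) are within a factor $w+1$ of each other, and a greedy algorithm achieves this factor in polynomial time (Theorem 1). This part is routine. Since dynamic programming solves many problems exactly at fixed treewidth, one might expect a large improvement. Our main results rule out any improvement once $w$ exceeds a small constant.

- **Partitioning (Theorem 2).** For each fixed $w\ge 6$, with $s$ in the input, it is NP-hard to distinguish $\mathrm{cl}_s(G)=2$ from $\mathrm{cl}_s(G)\ge 2(w+1)$ in graphs of treewidth at most $w$.
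- **Covering (Theorem 3).** For each fixed $w\ge 42$, the same holds for $\overline{\mathrm{cl}}_s(G)$.

Both statements hold for even $s$ and for odd $s$. The contrast between the two parities that Zhang et al. find in general graphs therefore disappears here. We also show that each of the three inequalities in (1) can lose the entire factor $w+1$ by itself. From left to right, this happens for every $w\ge 42$, every $w\ge 6$, and every $w\ge 2$.

In the hardness proofs, $s$ grows polynomially with the size of the instance. For partitioning, some growth is unavoidable, because the problem is easy when both $s$ and $w$ are fixed.

**Outline.** Section 2 reviews notation and earlier work. Section 3 gives the greedy algorithm and a worst-case example for the heuristics. Sections 4 and 5 prove hardness for partitioning and covering. Section 6 lists open questions.

## 2. Background and Literature Review

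Graphs are simple and unweighted, and $[t]=\{1,\dots,t\}$. The power graph $G^s$ joins distinct vertices at distance at most $s$ in $G$. Both $\mathrm{cl}_s(G)$ and $\overline{\mathrm{cl}}_s(G)$ are nonincreasing in $s$.

A *tree decomposition* of $G$ assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The treewidth of $G$ is at most $w$ if bags of size at most $w+1$ suffice.

A *link* of length $\ell$ between two vertices is a path with $\ell$ edges whose interior vertices are new. Replacing edges by links and attaching pendant paths preserves treewidth at most $w$ when $w\ge2$. When bounding treewidth, we therefore treat links as edges and ignore pendant paths.

### 2.1. Lower and upper bounds

An $s$-club contains at most one vertex from any independent set of $G^s$, which gives the first inequality in (1).

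Let $r=\lfloor s/2\rfloor$. The heuristics of Zhang et al. (2024) solve an integer program to find the fewest *centers* such that every vertex is within distance $r$ of a center. A center is a vertex when $s$ is even and a clique when $s$ is odd. We denote the optimal number of centers by $\mathrm{ub}_s(G)$. A breadth-first search turns the centers into a partition with that many $s$-clubs.

Bounding $\mathrm{ub}_s(G)$ in terms of $\alpha(G^s)$ is a question of covering and packing balls. Bousquet et al. (2021) prove that covering and packing numbers of balls are within a constant factor in every class that excludes a minor, independently of the radii. For bounded treewidth, a simple argument of the kind used by Robertson and Seymour (1986) suffices.

### 2.2. Approximation algorithms and hardness

Building on Deogun et al. (1997) and Dondi et al. (2019), Zhang et al. (2024) give an $\tilde O(n^{1/2})$-approximation for even $s$ in $n$-vertex graphs. They prove hardness within $n^{1/2-\varepsilon}$ for even $s$ and within $n^{1-\varepsilon}$ for odd $s$. Partitioning is also NP-hard in bipartite and chordal graphs (Abbas and Stewart 1999). In bipartite graphs it remains hard with two clusters for most fixed $s$ (Monti and Sinaimeri 2024). The treewidth is unbounded in these reductions.

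For fixed $s$ and $w$, partitioning is solvable in linear time by the theorem of Arnborg et al. (1991). Indeed, one seeks an edge set $F$ such that every component of $(V,F)$ has diameter at most $s$, together with a smallest vertex set meeting all components. This can be expressed in monadic second-order logic. Dondi and Lafond (2023) show that covering with 2-clubs is fixed-parameter tractable in the treewidth.

The closest hardness result that we know concerns deleting few edges so that all components have diameter at most $s$. That problem is fixed-parameter tractable in $s+w$ (Montecchiani et al. 2023) and W[1]-hard in the pathwidth alone (Gaikwad 2025). The latter result does not give hardness at a fixed width.

Our reductions borrow three devices. Pendant paths that use up most of the distance budget appear in Deogun et al. (1997) and Gaikwad (2025). Duplicated clause vertices that force a literal into their cluster appear in Monti and Sinaimeri (2024). Storing an index in the distances to a few separator vertices is familiar from work on metric problems at bounded treewidth, such as Li and Pilipczuk (2022). The new task here is to make one formula control all $w+1$ vertices of a bag without increasing the width.

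## 3. Approximation Algorithm and MIP Heuristics

### 3.1. Approximation algorithm

For fixed $w$, a tree decomposition with bags of size at most $w+1$ can be found in linear time (Bodlaender 1996). Root it arbitrarily and put $r=\lfloor s/2\rfloor$. For a vertex $v$, let $T_v$ be the set of nodes whose bags contain a vertex within distance $r$ of $v$. Balls are connected, so $T_v$ is a subtree. Let $\mathrm{top}(v)$ be its node nearest the root.

**Algorithm 1** Bag-Greedy$(G,s)$

1. set $U\leftarrow V(G)$, $I\leftarrow\emptyset$, and $Z\leftarrow\emptyset$
2. **while** $U\neq\emptyset$ **do**
   - choose $v\in U$ with $\mathrm{top}(v)$ deepest
   - add $v$ to $I$, and add the bag of $\mathrm{top}(v)$ to $Z$
   - delete from $U$ every $u$ with $\mathrm{top}(v)\in T_u$
3. **return** the vertex sets of the trees in a breadth-first forest rooted at $Z$

The following is a standard consequence of the packing argument mentioned in Section 2.1.

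**THEOREM 1.** *If $G$ has treewidth at most $w$, then $\mathrm{ub}_s(G)\le(w+1)\,\alpha(G^s)$ for every $s$. For fixed $w$, Algorithm 1 is a polynomial-time $(w+1)$-approximation for both $s$-club partitioning and $s$-club covering.*

*Proof of Theorem 1.* A vertex leaves $U$ only when it is within distance $r$ of $Z$. Hence the returned sets are $s$-clubs, and $\mathrm{ub}_s(G)\le|Z|\le(w+1)|I|$.

Suppose that $u$ is added to $I$ after $v$ and that $\mathrm{dist}_G(u,v)\le 2r+1$. The balls of radius $r$ around $u$ and $v$ share a vertex or are joined by an edge, so $T_u$ and $T_v$ intersect. Since $\mathrm{top}(u)$ is no deeper than $\mathrm{top}(v)$, we get $\mathrm{top}(v)\in T_u$. But then $u$ was deleted when $v$ was chosen. Thus $I$ is independent in $G^s$, and (1) completes the proof. □

### 3.2. A worst case for the MIP-based heuristics

The next example contains the pattern behind both reductions. A full bag of $w+1$ vertices has many gadgets attached, and each gadget avoids some vertex of the bag.

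**PROPOSITION 1.** *For all $w\ge2$ and $s\ge8$, some graph $G$ of treewidth at most $w$ has $\mathrm{cl}_s(G)=1$ and $\mathrm{ub}_s(G)=w+1$.*

*Proof of Proposition 1.* Let $t=w+1$ and $r=\lfloor s/2\rfloor\ge4$. Create *hubs* $h_1,\dots,h_t$, indexed cyclically, and $2w+1$ *roots* of each type $j\in[t]$. A root of type $j$ is adjacent to $h_j$ and has a link of length 3 to every hub other than $h_j$ and $h_{j-1}$. It also has a pendant path of length $r-2$. Each root is attached to $w$ hubs, so the treewidth is at most $w$.

Since $t\ge3$, of any two distinct types at least one is linked to the hub of the other. Hence any two roots are within distance 4. Among the vertices outside the pendant paths, a root is within distance 6 of each, and any two are within distance 8. It follows that $\mathrm{diam}(G)\le 2r$.

Suppose that $w$ centers suffice. The graph has no triangle, so the centers contain at most $2w$ vertices in total. For each $j$, one of these vertices is within distance $r$ of the ends of two pendant paths of type $j$. It is then within distance 2 of both roots, so it equals or neighbors $h_j$. Distinct hubs are at distance at least 4, so no center can do this for two values of $j$. This is a contradiction. Theorem 1 gives the matching upper bound. □

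Taking two disjoint copies gives the same ratio even if the heuristic first tests whether $\mathrm{diam}(G)\le s$.

## 4. Approximation Hardness for Partitioning

**THEOREM 2.** *Fix $w\ge6$. Given a graph $G$ of treewidth at most $w$ and an integer $s$, it is NP-hard to distinguish $\mathrm{cl}_s(G)=2$ from $\mathrm{cl}_s(G)\ge2(w+1)$. This remains true if the parity of $s$ is prescribed. In particular, a $(w+1-\varepsilon)$-approximation is NP-hard for every $\varepsilon>0$.*

### 4.1. Cores and tails

A *core* is a graph $K$ in which some vertices are *marked*, each with a positive integer *radius* $\rho(v)$. Set

$$r=|V(K)|+2\max_v\rho(v). \tag{2}$$

Attach to each marked vertex $v$ a pendant path of length $r-\rho(v)$. This path is the *tail* of $v$, and its far end is the *tip*.

The *excess* of a path in $K$ between marked vertices $u$ and $v$ is its length minus $\rho(u)+\rho(v)$. Extending the path along both tails gives a path between the tips whose length is $2r$ plus the excess.

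**LEMMA 1.** *Let $G$ consist of a core $K$ and its tails.*

*(a) Suppose that $K[C]$ is connected and contains a path of excess at most 0 between every two of its marked vertices. Then $C$, together with the tails of its marked vertices, is a $2r$-club.*

*(b) If a $(2r+1)$-club contains the tips of distinct marked vertices $u$ and $v$, then it contains a $u,v$-path of $K$ with excess at most 1.*

*Proof of Lemma 1.* In (a), two vertices on different tails are within distance $2r$ by hypothesis. Any other pair is within distance $r+|V(K)|\le2r$. In (b), a shortest path between the tips inside the club consists of the two tails and a path in $K$. □

### 4.2. The construction

We reduce from Monotone 3-SAT, in which each clause has only positive or only negative literals (Garey and Johnson 1979). Let the variables be $x_1,\dots,x_p$, and assume there is at least one clause. Put

$$t=w+1,\qquad M=2p+2,\qquad L=M+4.$$

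The core has two symmetric *halves*. The first has *main hubs* $h_1,\dots,h_t$ and one more hub $g$. The second has hubs $h'_1,\dots,h'_t,g'$. We describe the gadgets of the first half. Those of the second are obtained by exchanging primed and unprimed hubs.

Call the indices $1,2,3$ and their hubs *special*, and write $1^+=2$, $2^+=3$, $3^+=1$. For special $j$, let $O_j=\{1,2,3\}\setminus\{j\}$. For $j\ge4$, let $O_j$ contain all of $[t]$ except $j$ and its predecessor in the cyclic order $(4,\dots,t)$. For distinct $i$ and $j$, we then have $i\in O_j$ or $j\in O_i$.

A gadget of *type* $j$ has *home hub* $h_j$. Its marked vertices are a *root* of radius $4L$ and one or more *gates* of radius $3L$. It has the following links:

- one of length $2L-1$ from the root to each gate;
- one of length $2L$ from each gate to $h_j$;
- one of length $4L+1$ from the root to $h_i$, for each $i\in O_j$.

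Each gate also has *extra links* to hubs, as listed in Table 1. An entry $h:o$ means a link of length $3L+o$ to $h$. In all cases $|o|\le M$.

**Table 1. Gadgets of the first half.**

| Gadget | Type | Gates | Extra links of a gate |
|---|---|---|---|
| probe $P(j,k)$, for $j\in[t]$, $k\in[3]$ | $j$ | one | $h_k:-M$ and $h_{k^+}:1$, omitting any that would go to $h_j$ |
| positive clause | 1 | one per literal $x_a$ | $h_3:-2a$; $\ g:2a$; $\ h'_1:-1$; $\ h'_2:-1$ |
| negative clause | 2 | one per literal $\neg x_a$ | $h_3:2a+2$; $\ g:2-2a$; $\ h'_1:-1$; $\ h'_2:-1$ |

The core contains $4t$ copies of every gadget, and $G$ is obtained by attaching the tails. The construction takes polynomial time. We regard tails and link interiors as belonging to their gadget copy. The copies are then the components left when the hubs are deleted.

The probes will force any cluster with two main hubs to contain all three special hubs of its half. Such a cluster must then choose a literal from every clause. The links between the halves let the other cluster absorb the unchosen literals.

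**LEMMA 2.** *The graph $G$ has treewidth at most $w$.*

*Proof of Lemma 2.* Let $H=\{h_1,\dots,h_t\}$ and $Y=\{h_1,h_2,h_3,g,h'_1,h'_2\}$, and define $H'$ and $Y'$ symmetrically. Start with the path of bags $H,Y,Y',H'$.

For each probe copy of type $j$, attach to $H$ a bag holding its root and the hubs indexed by $O_j\cup\{j\}$. This bag contains all special hubs and has size at most $t$. For each clause copy, attach to $Y$ a bag holding $Y$ and the root. To the bag of each root, attach one bag per gate, holding the gate, the root, and the at most five hubs linked to the gate. Treat the second half in the same way. All bags have size at most $\max\{t,7\}=t$. □

An *exit* of a marked vertex $v$ is a path in $K$ from $v$ to a hub that contains no other hub. Its *offset* is its length minus $\rho(v)$. Two exits to the same hub yield a path whose excess is at most the sum of their offsets. Table 2 lists all exits.

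**Table 2. Exits in a gadget of type $j$.**

| From | Route | Offset |
|---|---|---|
| root | through a gate to the home hub | $-1$ |
| root | directly to $h_i$, $i\in O_j$ | $1$ |
| root | through a gate and an extra link | $L-1+o\ge3$ |
| gate | directly to the home hub | $-L$ |
| gate | along one of its extra links | $o$ |
| gate | through the root | at least $3L-2$ |

**LEMMA 3.** *A path of excess at most 1 between marked vertices of different gadget copies consists of two exits to a single hub, with offsets summing to at most 1. Moreover:*

*(a) if an end of the path is a gate, then its exit is a single link;*

*(b) if both ends are roots, then they lie in the same half, and one of the exits runs through a gate to its home hub.*

*Proof of Lemma 3.* The path consists of two exits and a middle portion between hubs. All offsets are at least $-L$, so the middle portion has length at most $2L+1$. A path between distinct hubs uses two links of length at least $2L$ each. The middle portion is therefore a single hub.

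Part (a) follows from $(3L-2)-L>1$. In (b), Table 2 shows that one offset is $-1$ and the other is $\pm1$. Such exits stay in their own half. □

### 4.3. Correctness

*Proof of Theorem 2.* By Lemmas 1(b) and 3(b), no $(2r+1)$-club contains the tips of roots from both halves, so at least two clubs are always needed. We show that $\mathrm{cl}_{2r}(G)\le2$ if the formula is satisfiable, and that $\mathrm{cl}_{2r+1}(G)\ge2t$ otherwise. By monotonicity, either $s=2r$ or $s=2r+1$ may then be used.

*From an assignment to a partition.* Fix a satisfying assignment, and call a clause gate true or false according to its literal. Let $C$ contain the hubs, roots, probe gates, and true gates of the first half, together with the false gates of the second half. Define $C'$ symmetrically. Give the interior of each link to the side of one of its ends. This partitions the core.

We check that any two marked vertices of $C$ have exits in $C$ to a common hub, with offset sum at most 0.

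- *Two roots.* Every root in $C$ has a gate in $C$, and so has offset $-1$ at its home hub. Roots of equal type have sum $-2$ there. Roots of types $i$ and $j$ with $i\in O_j$ have sum 0 at $h_i$.
- *A root and a gate.* The root has offset at most 1 at all three special hubs. The gate has offset at most $-1$ at one of them.
- *Two probe gates.* The gate of $P(j,k)$ has offset at most $-M$ at $h_k$ and at most 1 at $h_{k^+}$. For second indices $k$ and $k$, use $h_k$. For $k$ and $k^+$, use $h_{k^+}$.
- *True positive gates and false gates.* Each has offset at most $-1$ at two special hubs. Any two pairs of special hubs intersect, so these gates pass the check with each other and with all probe gates.
- *True negative gates.* Such a gate has offset $-L$ at $h_2$. This handles other true negative gates, false gates, and the gates of $P(j,1)$ and $P(j,2)$. Its offset at $h_3$ is at most $M$, which handles $P(j,3)$. Finally, true gates for $x_a$ and $\neg x_b$ have $a\neq b$. The smaller of their sums at $h_3$ and $g$ is $2-2|a-b|\le0$.

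Every hub of $C$ is linked to a gate of $C$, so $K[C]$ is connected. The same holds for $C'$. Lemma 1(a) gives a partition into two $2r$-clubs.

*From a partition to an assignment.* Suppose that $G$ is partitioned into at most $2t-1$ parts, each a $(2r+1)$-club. Call a gadget copy *clean* if each of its vertices lies in a part that contains a hub. A part without a hub lies inside one copy, so at most $2t-1$ copies are not clean.

In a clean copy, each marked vertex lies in the same part as its tip, because it separates the tip from the hubs. By Lemma 1(b), any two marked vertices that lie in one part and in different clean copies are joined inside that part by a path as in Lemma 3.

Every gadget has more than $2t$ clean copies, so two of them have their roots in the same part. Lemma 3(b) then gives:

> (∗) For every gadget, the part containing its home hub also contains the root and a gate of some clean copy of that gadget.

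By (∗) and Lemma 3(b), no part contains main hubs of both halves. There are $2t$ main hubs, so some part $S$ contains two main hubs of one half, say the first. We now apply (∗) and Lemma 3(a) three times.

First, $S$ contains a special hub. Indeed, if $h_i,h_j\in S$ with distinct $i,j\ge4$, then $S$ contains gates of clean copies of $P(i,1)$ and $P(j,1)$. The only hubs linked to both gates are $h_1$ and $h_2$, so one of these lies in $S$.

Second, if $S$ contains a special hub $h_k$ and another main hub $h_j$, then it contains $h_{k^+}$. The gate of $P(k,k)$ is linked only to the hubs $h_k$ and $h_{k^+}$, whereas the gate of $P(j,k^+)$ is not linked to $h_k$. The path between these gates must therefore use $h_{k^+}$. Consequently $h_1,h_2,h_3\in S$.

Third, since $h_1,h_2\in S$, the part $S$ contains a gate from a clean copy of every clause gadget of the first half. Suppose that two of these gates represent $x_a$ and $\neg x_a$. The hubs linked to both are $h_3,g,h'_1,h'_2$. The offset sum is 2 at each of the first two, and the last two are not in $S$. This contradicts Lemma 3. The chosen literals are therefore consistent, and they satisfy every clause. □

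The construction also determines how far apart partitioning and covering can be.

**COROLLARY 1.** *For each $w\ge6$, the maximum of $\mathrm{cl}_s(G)/\overline{\mathrm{cl}}_s(G)$, over all $s$ and all graphs of treewidth at most $w$, is $w+1$.*

*Proof of Corollary 1.* Theorem 1 gives the upper bound. For the lower bound, build $G$ from an unsatisfiable formula, so that $\mathrm{cl}_{2r}(G)\ge2t$. Let $C$ consist of $h'_1$ and all core vertices of the first half. Any two of its clause gates have offset sum $-2$ at $h'_1$. All other pairs pass the checks above, with every clause gate treated as true. Hence $C$ and its mirror image give a cover by two $2r$-clubs. □

## 5. Approximation Hardness for Covering

The previous reduction relies on each hub belonging to only one cluster. In a cover, every cluster may use every hub, so a different mechanism is needed. We place the choices among the tips, where a cluster cannot pass through a vertex without being constrained by its distances.

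**THEOREM 3.** *Fix $w\ge42$. Given a graph $G$ of treewidth at most $w$ and an integer $s$, it is NP-hard to distinguish $\overline{\mathrm{cl}}_s(G)=2$ from $\overline{\mathrm{cl}}_s(G)\ge2(w+1)$. This remains true if the parity of $s$ is prescribed. In particular, a $(w+1-\varepsilon)$-approximation is NP-hard for every $\varepsilon>0$.*

### 5.1. The construction

We reduce from satisfiability. Take a CNF formula on $x_1,\dots,x_p$ with nonempty clauses, and add the clause $x_a\vee\neg x_a$ for every $a$. Let $t=w+1\ge43$.

**Hubs.** There are again two halves, with hubs $h_1,\dots,h_t$ and $h'_1,\dots,h'_t$. For each $i\in[42]$, join $h_i$ to $h'_i$ by a path of length 6, called a *bridge*.

Define a tournament on $[t]$ by writing $j\to i$ if $i-j$ is congruent to 1, 2, or 4 modulo 7, or if $i\equiv j\pmod 7$ and $i>j$. Any two translates of $\{1,2,4\}$ modulo 7 intersect, and every residue modulo 14 occurs three times in $[42]$. Hence:

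> (T) Any two indices, equal or not, have at least three common even out-neighbors and at least three common odd out-neighbors in $[42]$. Every index has at least 18 in-neighbors.

**Codes.** In the first half, the literal $x_a$ has *code* $c(x_a)=16a$. In the second half, it has code $c(x_a)=16a+8$. In both halves, $c(\neg x_a)=-c(x_a)$.

**Chains.** A chain is a graph in which each vertex $v$ has a *state* $(\phi(v),e(v))$ of two integers. It is assembled in series from three kinds of pieces, with consecutive pieces sharing an end vertex.

- A *ramp* is a path with states $(0,1),(0,0),\dots,(0,-7)$.
- A *formula piece* is a series of blocks, one per clause. A block consists of internally disjoint paths of length $32p+32$ between two vertices of state $(0,-7)$, with one path for each literal $\lambda$ of the clause. Along this path, the state moves in unit steps from $(0,-7)$ to $(c(\lambda),-7)$ and then up to $(c(\lambda),1)$. It retraces these steps and then stays at $(0,-7)$. The vertices of the path with $e>-7$ form a *spike* of $\lambda$, and the one with $e=1$ is its *peak*.
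- A *buffer* is a path of length $b$ in which all states are $(0,-7)$.

Here $b=R+d+4$, where $R=16p+15$ and $d$ is the end-to-end length of a ramp followed by a formula piece. Every state satisfies $|\phi|+|e|\le R$.

A chain of *type* $j$ starts with a ramp and a formula piece. Then, for each $i$ with $j\to i$, it has a *stage* $i$, consisting of a buffer, a formula piece, and another buffer. The first vertex of a stage is not counted as belonging to it, so each vertex belongs to at most one stage.

The first vertex of the chain is its *terminal*. Let $y(v)$ be the distance from the terminal to $v$ in the chain, and let $D_j$ be this distance for the last vertex. Each half has $2t$ disjoint chains of each type $j\in[t]$.

**Links and tails.** For each chain vertex $v$, create a marked core vertex of radius $L$, called the *base* of $v$. If $v$ lies in a chain of type $j$ in the first half, its base has links of length $L+o$ to the following hubs:

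- to $h_i$ with $o=e(v)+(-1)^i\phi(v)$, for each $i$ such that $j\to i$ and $v$ is not in stage $i$;
- to the home hub $h_j$ with $o=-2-D_j$, if $v$ is the last vertex of its chain.

The second half is linked to its own hubs in the same way. Let $\Omega$ be the largest $|o|$ used, and set $L=2\Omega+1$.

The hubs, bridges, bases, and links form the core $K$. Define $r$ by (2), and join each base to its chain vertex by a tail of length $r-L$. Thus the chain vertices are the tips. The resulting graph $G$ is built in polynomial time.

**LEMMA 4.** *The graph $G$ has treewidth at most $w$.*

*Proof of Lemma 4.* Connect the bags $\{h_1,\dots,h_t\}$ and $\{h'_1,\dots,h'_t\}$ through the bags $\{h'_1,\dots,h'_i,h_i,\dots,h_{42}\}$ for $i=1,\dots,42$. These have size $43\le t$ and accommodate the bridges.

A chain with its tails has treewidth at most 2. By (T), its bases are linked to at most $t-18$ hubs. Add these hubs to every bag of a width-2 decomposition, and attach the result to the hub bag of its half. □

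### 5.2. Short and long distances

In this section, an *exit* of a chain vertex $v$ follows a path in its chain, then a tail, and then one link to a hub. Its *offset* is its length minus $r$. This equals the length of its chain portion plus the value $o$ of its link.

For $v$ in a chain of type $j$ in the first half, we have the following bounds. The second half is analogous.

- **(E1)** An exit to $h_j$ passes through the last vertex of the chain and has offset at least $-2-y(v)$.
- **(E2)** An exit to $h_i$ with $i\ne j$ exists only if $j\to i$, and it has offset at least $e(v)+(-1)^i\phi(v)$. This holds because $e\pm\phi$ changes by at most 1 along a chain edge.
- **(E3)** If $v$ lies in the formula piece of stage $i$, then an exit to $h_i$ has offset at least $b-R=d+4$. This holds because the exit must first cross a buffer.

**LEMMA 5.** *A path of length at most $2r+1$ between vertices of different chains has one of two forms. If the chains lie in the same half, it consists of two exits to one hub, with offset sum at most 1. Otherwise it consists of two exits and a bridge, with offset sum at most $-5$.*

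*Proof of Lemma 5.* The path traverses a positive even number of tails. Since $r>2L$, we have $4(r-L)>2r+1$, so it traverses exactly two. Between them it uses a positive even number of links joining bases to hubs. Four such links would give total length at least $2(r-L)+4(L-\Omega)=2r+2$, so it uses exactly two. The bridges are disjoint, so at most one lies between these links. Exits stay in their own half, and the offset bounds follow from the length bound. □

The next lemma identifies the pairs that can be far apart.

**LEMMA 6.** *Let $U$ be a set of chain vertices. Suppose that, whenever $U$ meets the ramp of a chain of type $j$, it contains a path of length $D_j$ from the terminal to the last vertex of that chain. Let $S$ consist of the whole core and the tails whose tips are in $U$. If two vertices are at distance more than $2r$ in $G[S]$, then they lie on different tails, and the tips of these tails satisfy one of the following:*

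*(i) they lie in opposite halves, and neither lies in a spike;*

*(ii) they lie in the same half, in spikes of complementary literals.*

*Proof of Lemma 6.* Let $u$ and $v$ be distinct chain vertices. Their stages exclude at most two indices. By (T), some even index and some odd index in $[42]$ remain available to both bases. Using the better of the two gives a path between the bases with excess at most

$$e(u)+e(v)-|\phi(u)+\phi(v)|+\beta, \tag{3}$$

where $\beta=0$ within a half and $\beta=6$ across halves.

Every hub is linked to a base, so the core is connected. Hence two vertices of $S$ that do not lie on different tails are within distance $r+|V(K)|\le2r$. It remains to consider the tails of distinct $u,v\in U$ that satisfy neither (i) nor (ii). We are done whenever (3) is nonpositive. Note that $\phi$ is a multiple of 8 wherever $e>-7$.

Suppose that $u$ and $v$ lie in opposite halves, with $v$ in a spike. If $e(u)=-7$, then (3) is at most $-7+1+6=0$. Otherwise $\phi(u)$ is zero or a code from the half of $u$. Then $\phi(u)+\phi(v)$ is a nonzero multiple of 8, and (3) is at most $2-8+6=0$.

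Suppose that $u$ and $v$ lie in the same half and that (3) is positive. Then $e(u),e(v)\ge0$ and $\phi(u)+\phi(v)=0$. Since (ii) fails, both vertices lie on ramps. By the hypothesis on $U$, each has an exit in $S$ to its home hub with offset at most $-2$. Each also has offset at most 1 at the hub of every out-neighbor of its type. Their types are equal or joined by an arc of the tournament, so $G[S]$ has a $u,v$-walk of length at most $2r-1$.

By (3), there is also a $u,v$-path through both tails with length at most $2r+2$. The two tails therefore lie on a closed walk in $G[S]$ of length at most $4r+1$. Any two vertices of this walk are within distance $2r$. □

### 5.3. Correctness

*Proof of Theorem 3.* By (E1) and (E2), a terminal has offset at least $-2$ at its home hub and at least 1 elsewhere. By Lemma 5, terminals of opposite halves are at distance more than $2r+1$, so at least two clubs are always needed. As before, it suffices to show that $\overline{\mathrm{cl}}_{2r}(G)\le2$ if the formula is satisfiable, and that $\overline{\mathrm{cl}}_{2r+1}(G)\ge2t$ otherwise.

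*From an assignment to a cover.* Fix a satisfying assignment. Let $U$ contain all chain vertices of the first half except the spikes of false literals. Add the spikes of false literals of the second half.

Every chain of the first half can be traversed within $U$ by choosing a true literal in each block. So Lemma 6 applies. No pair in $U$ satisfies (i), because all its vertices in the second half lie in spikes. No pair satisfies (ii), because its spikes in a given half all belong to literals of the same truth value. Thus the corresponding set $S$ is a $2r$-club. Exchanging the halves gives a second $2r$-club, and the two cover $G$.

*From a cover to an assignment.* Suppose that $G$ is covered by at most $2t-1$ sets, each a $(2r+1)$-club. Group the terminals by half and type. There are $2t$ groups, each with $2t$ terminals. For each group, some club contains two of its terminals. Hence some club $S$ contains two terminals from each of two groups. These groups lie in the same half, say the first. Let their types be $i$ and $j$, with $j\to i$.

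Two terminals of equal type have offset sum at least 2 at every hub other than their home hub. By Lemma 5 and (E1), the club $S$ therefore contains a path $Q_i$ through an entire chain of type $i$, and a path $Q_j$ through an entire chain of type $j$. Each path visits a peak in every block of its chain.

Let $X$ be the set of literals whose peaks $Q_i$ visits in its first formula piece. Let $Y$ be the set of literals whose peaks $Q_j$ visits in stage $i$. Both sets meet every clause.

We claim that no literal of $X$ is the complement of a literal of $Y$. Otherwise, let $u\in Q_i$ and $v\in Q_j$ be the corresponding peaks, and consider where their exits could meet.

- At $h_i$, the offset sum is at least $(-2-d)+(d+4)=2$, by (E1) and (E3).
- At $h_j$, the vertex $u$ has no exit, because $i\to j$ fails.
- At any other hub, the sum is at least $e(u)+e(v)=2$, by (E2) and $\phi(u)+\phi(v)=0$.

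Since $u,v\in S$, this contradicts Lemma 5 and proves the claim.

The set $Y$ meets each clause $x_a\vee\neg x_a$. By the claim, $X$ cannot contain both $x_a$ and $\neg x_a$. Thus $X$ is a consistent set of literals meeting every clause, and the formula is satisfiable. □

**COROLLARY 2.** *For each $w\ge42$, the maximum of $\overline{\mathrm{cl}}_s(G)/\alpha(G^s)$, over all $s$ and all graphs of treewidth at most $w$, is $w+1$.*

*Proof of Corollary 2.* Theorem 1 gives the upper bound. Build $G$ from an unsatisfiable formula, so that $\overline{\mathrm{cl}}_{2r}(G)\ge2t$. Apply Lemma 6 with $U$ equal to the set of all chain vertices.

Three vertices at pairwise distance more than $2r$ would give three tips that pairwise satisfy (i) or (ii). If one tip lies in a spike, then all three do, and their literals are pairwise complementary. Otherwise the three tips lie in pairwise opposite halves. Both are impossible, so $\alpha(G^{2r})\le2$. □

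## 6. Conclusion and Future Work

This paper determines the best polynomial-time approximation factor, assuming P ≠ NP, for low-diameter clustering in graphs of treewidth at most $w$ when $s$ is part of the input. The factor is $w+1$ for partitioning when $w\ge6$ and for covering when $w\ge42$. In these ranges, no polynomial-time algorithm has a better worst-case guarantee than the center-based heuristics of Zhang et al. (2024).

The threshold for smaller widths remains open. Some lower limit on $w$ is necessary, since trees can be partitioned optimally in polynomial time (Farley et al. 1981). Is partitioning already hard at treewidth two? Is covering solvable in polynomial time whenever both $s$ and $w$ are fixed? Finally, what is the best factor in planar graphs when $s$ is part of the input?
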